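# The Approximability of Optimal Scenario Reduction for Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust optimization problem with $N$ cost scenarios in dimension $n$ can be simplified by aggregating them into $K$ scenarios. Let $\alpha_K$ be the best approximation guarantee that such a reduction can give for the uncertainty set at hand. Computing $\alpha_K$ is NP-hard, and we study how closely it can be approached. We give a deterministic algorithm that finds $O(\varepsilon^{-2}K\log(nN))$ scenarios with guarantee $(1+\varepsilon)\alpha_K$. For fixed $\varepsilon$, its running time is $N^{O(\alpha_K\log N)}$ times a polynomial, for all $K$ and $n$. For bounded $\alpha_K$, this is essentially optimal in both size and time, under complexity assumptions. In particular, even if $\alpha_K\le1.01$, finding that many scenarios with any constant guarantee takes time $N^{(\log N)^{1-o(1)}}$, unless 3SAT with $m$ clauses can be solved in time $2^{m^{1-\Omega(1)}}$. Polynomial time becomes possible with slightly more scenarios: for bounded $\alpha_K$ and any fixed $\delta>0$, we find $O(K^{1+\delta}\log^2(nN))$ original scenarios with a constant guarantee. Finally, for every fixed $K\ge2$, it is NP-hard to approximate $\alpha_K$ within $K-\varepsilon$, while a single scenario achieves the factor $K$.

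## 1 Introduction

Uncertain costs are often known only through a list of observations. Robust optimization protects against the worst of them, and the resulting problems become harder as the list grows. One would therefore like to shorten the list first, and to know how much is lost by doing so.

The average of all $N$ scenarios gives an $N$-approximation (Aissi et al., 2009), and averaging within $K$ groups gives $\lceil N/K\rceil$ (see Chassein & Goerigk, 2018). These bounds ignore the data. Goerigk and Hughes (2019) compute the best single scenario by linear programming. Goerigk and Khosravi (2022) extend this to a model, called Cont, that asks for the $K$ convex combinations of scenarios with the best guarantee. They prove that it is NP-hard, solve it with an alternating heuristic, and ask whether reductions of similar quality can be found faster. Later work takes the feasible set into account (Fairbrother et al., 2024) or treats distributional robustness (Aigner et al., 2025).

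In stochastic optimization, the best reduction in the type-1 Wasserstein distance can be approximated within a constant factor (Rujeerapaiboon et al., 2022). We know of no comparable result for Cont. Write $\alpha_K$ for its optimal guarantee. The methods above give only $\min\{K\alpha_K,\lceil N/K\rceil\}$. For $K=\sqrt N$, this is of order $\sqrt N$ even if an almost lossless reduction exists.

Geometrically, the task is to approximate a polytope by one with few vertices. Hitting set methods for such problems lose a factor of the dimension in the size, or take time exponential in the dimension (Clarkson, 1993; Agarwal et al., 2017). Blum et al. (2016) avoid this dependence for additive Euclidean errors. A robust guarantee, however, requires a small relative error in every non-negative direction. Moreover, aggregated scenarios range over a continuum, and each may need a large share of the original scenarios in its support.

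This paper gives upper and lower bounds that hold in every dimension. Section 2 presents a quasi-polynomial algorithm that comes within $1+\varepsilon$ of $\alpha_K$ with a logarithmic factor more scenarios. Section 3 shows that a moderately larger set of original scenarios can replace the aggregated ones, which leads to a polynomial-time algorithm. Section 4 states the lower bounds, which are proved in Appendix A. Section 5 lists the remaining questions. The following table summarizes the results for bounded $\alpha_K$ and fixed $\varepsilon,\delta>0$. Running times omit polynomial factors, and the last two rows are conditional.

| Number of scenarios | Guarantee | Time | Result |
|---|---|---|---|
| $O(K\log(nN))$ | $(1+\varepsilon)\alpha_K$ | $N^{O(\log N)}$ | Theorem 2 |
| $K$ | $O(\log(nN))$ | $N^{O(\log N)}$ | Corollary 5 |
| $O(K^{1+\delta}\log^2(nN))$ | $O(1)$ | polynomial | Theorem 7 |
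| $K$ | $2^{O(\sqrt{\log K})}\log^2(nN)$ | polynomial | Corollary 8 |
| $K\cdot N^{1/(\log\log N)^2}$ | any constant | not in $N^{(\log N)^{1-\varepsilon}}$ | Corollary 10 |
| $K\cdot o(\log(nN))$ | $1.1\,\alpha_K$ | not quasi-polynomial | Theorem 11 |

## 2 Near-Optimal Clustering in Quasi-Polynomial Time

Let $\mathcal U=\{c^1,\dots,c^N\}\subseteq\mathbb Q^n_+$ with $N\ge2$, and let $K\in[N]=\{1,\dots,N\}$. For a finite set $\mathcal S$, put $h_{\mathcal S}(x)=\max_{c\in\mathcal S}c^\top x$, with $h_\emptyset=0$. The robust problem is to minimize $h_{\mathcal U}$ over a feasible set $\mathcal X\subseteq\mathbb R^n_+$. Let $\bar c_j=\max_ic^i_j$. We delete coordinates with $\bar c_j=0$. The symbol $\log$ denotes the binary logarithm.

We first recall the model of Goerigk and Khosravi (2022). The *guarantee* $\alpha(\mathcal C)$ of a finite set $\mathcal C\subseteq\operatorname{conv}(\mathcal U)$ is the smallest $\alpha$ such that every $c^i$ satisfies $c^i\le\alpha\hat c$ for some $\hat c\in\operatorname{conv}(\mathcal C)$. It is infinite if no such $\alpha$ exists, and it can be computed by linear programming. By Farkas' lemma,
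$$\alpha(\mathcal C)\le\alpha\quad\Longleftrightarrow\quad h_{\mathcal U}(x)\le\alpha\,h_{\mathcal C}(x)\ \text{ for all }x\ge0. \tag{1}$$
Since $h_{\mathcal C}\le h_{\mathcal U}$, an optimizer for $\mathcal C$ is an $\alpha(\mathcal C)$-approximation for $\mathcal U$. The problem Cont is to find
$$\alpha_K=\min\{\alpha(\mathcal C):\mathcal C\subseteq\operatorname{conv}(\mathcal U),\ |\mathcal C|\le K\}\in[1,N].$$

By (1), replacing groups of at most $g$ members of $\mathcal C$ by their averages multiplies the guarantee by at most $g$. We call this *merging*. In particular, $\alpha_1\le K\alpha_K$.

No reduction that is independent of $\mathcal X$ can do better than $\alpha_K$.

**Lemma 1.** *Let $\mathcal D\subseteq\mathbb R^n_+$ with $|\mathcal D|\le K$. Suppose that, for every $\mathcal X\subseteq\mathbb R^n_+$, every optimizer for $\mathcal D$ is a $\beta$-approximation for $\mathcal U$. Then $\beta\ge\alpha_K$.*

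*Proof.* Taking $\mathcal X=\{0,x\}$ shows that $h_{\mathcal D}(x)>0$ for $x\neq0$. Scale $\mathcal D$ so that $h_{\mathcal U}/h_{\mathcal D}$ has minimum $1$, attained at $y$. Given $x\ne0$, take $\mathcal X=\{x,ty\}$ with $t=h_{\mathcal D}(x)/h_{\mathcal D}(y)$. Then $x$ is an optimizer for $\mathcal D$, so $h_{\mathcal U}(x)\le\beta h_{\mathcal U}(ty)=\beta h_{\mathcal D}(x)$. As $h_{\mathcal D}\le h_{\mathcal U}$, each member of $\mathcal D$ is dominated by a point of $\operatorname{conv}(\mathcal U)$. By (1), these points form a set with guarantee at most $\beta$. ∎

Our main algorithmic result is the following.

**Theorem 2.** *Given $\mathcal U$, $K$ and $\varepsilon\in(0,1]$, a deterministic algorithm finds $\mathcal C\subseteq\operatorname{conv}(\mathcal U)$ with*
$$|\mathcal C|=O(\varepsilon^{-2}K\log(nN))\qquad\text{and}\qquad\alpha(\mathcal C)\le(1+\varepsilon)\alpha_K.$$
*Its running time is $(N/\varepsilon)^{O(\alpha_K\varepsilon^{-2}\log N)}$ times a polynomial in the input length.*

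The outer loop is a greedy method with multiplicative weights (see Arora et al., 2012), in the spirit of the greedy algorithm of Blum et al. (2016). The difficulty is to find the next aggregated scenario. Enumerating sparse convex combinations, as in Lipton et al. (2003), does not preserve relative errors. Instead, we enumerate short samples of the scenarios that the new one should *help to dominate*, and learn it from these.

Learning requires bounded gradients. To obtain them, we let each scenario be partly dominated by scenarios that we do not keep. This is charged at a price high enough for it to cancel from the final guarantee.

**The algorithm.** Fix a guess $\alpha\ge1$ and a number $\eta\le1/20$ with $1/\eta\in\mathbb N$. Define
$$J_i=\{j:c^i_j\ge\eta\bar c_j/n\},\qquad\mathcal M=\{0,\tfrac{\eta\alpha}K,\tfrac{2\eta\alpha}K,\dots,\alpha\},\qquad\pi_1=\frac{1-5\eta}\alpha .$$
We keep weights $w_{ij}$ for $j\in J_i$, initially equal to $1$, and write $W_i=\sum_{j\in J_i}w_{ij}$. Index $i$ is *active* if $W_i\ge1$. Let $W$ be the sum of $W_i$ over the active indices.

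For a vector $q\ge0$, an amount $\mu\ge0$ and a price $\pi>0$, the *gain* of index $i$ is
$$G_i(q,\mu,\pi)=\sum_{j\in J_i}w_{ij}(g_j-\pi\mu),\qquad\text{where }g_j=\min\{1,\mu q_j/c^i_j\}.$$
To *update $i$ with $(q,\mu,\pi)$* means to multiply each $w_{ij}$ by $1-\eta(g_j-\pi\mu)$. This decreases $W_i$ by $\eta$ times the gain. We only perform updates with positive gain, so that $0<\pi\mu<1$.

Start with $\mathcal C=\emptyset$ and repeat the following steps.

1. While there are an active $i$ and an $\ell\in[N]$ with $\sum_{j\in J_i}w_{ij}c^\ell_j/c^i_j>3W_i$, update $i$ with $(c^\ell,\eta/n,2)$. Nothing is added to $\mathcal C$.
2. If no index is active, return $\mathcal C$.
3. From the candidate list described below, choose $q$ maximizing
$$\Gamma(q)=\sum_{i\text{ active}}\ \max_{\mu\in\mathcal M}G_i(q,\mu,\pi_1).$$
Add $q$ to $\mathcal C$. Update each active $i$ with $(q,\mu,\pi_1)$ for its maximizing $\mu$, provided the gain is positive.

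In Step 1, we have $(\eta/n)c^\ell_j/c^i_j\le1$ on $J_i$, so the gain exceeds $\eta W_i/n$. Each such update multiplies $W_i$ by at most $1-\eta^2/n$. Hence each index receives at most $1+\eta^{-2}n\ln n$ of them during the whole run.

**Lemma 3.** *Whenever the algorithm returns a set $\mathcal C$, we have $\alpha(\mathcal C)\le\alpha/(1-7\eta)$.*

*Proof.* Let $x\ge0$ be non-zero and choose $i$ with $(c^i)^\top x=h_{\mathcal U}(x)$. Since $\bar c_jx_j\le h_{\mathcal U}(x)$ for every $j$,
$$\sum_{j\in J_i}c^i_jx_j\ge(1-\eta)h_{\mathcal U}(x). \tag{2}$$
In particular, $J_i\neq\emptyset$, so $i$ was updated at least once. Let $r$ and $s$ be the total amounts of its updates in Steps 1 and 3, respectively. Put $Z=2r+\pi_1s>0$.

For $g,z\in[0,1]$ we have
$$1-\eta g+\eta z\ge(1-\eta g)(1+\eta z)\ge(1-\eta)^g(1+\eta)^z.$$
Also, $\ln(1+\eta)\ge-(1-\eta)\ln(1-\eta)$. At termination, $w_{ij}<1$ for every $j\in J_i$. Therefore the values $g_j$, summed over all updates of $i$, exceed $(1-\eta)Z$.

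Each update satisfies $g_jc^i_j\le\mu q_j$. Multiplying by $x_j$, summing, and using (2) gives
$$(1-\eta)^2Z\,h_{\mathcal U}(x)\le r\,h_{\mathcal U}(x)+s\,h_{\mathcal C}(x)\le Z\max\Big\{\frac{h_{\mathcal U}(x)}2,\frac{h_{\mathcal C}(x)}{\pi_1}\Big\}.$$
As $(1-\eta)^2>1/2$, the second term attains the maximum. The claim follows from (1) and $(1-\eta)^2\pi_1\ge(1-7\eta)/\alpha$. ∎

**The candidate list.** For $\lambda$ in the unit simplex of $\mathbb R^N$, write $c(\lambda)=\sum_\ell\lambda_\ell c^\ell$. Let $T=\lceil4\alpha\eta^{-2}\ln N\rceil$. Consider any sequence $(i_1,\mu_1),\dots,(i_T,\mu_T)$ of active indices and positive amounts in $\mathcal M$. Starting from the uniform vector $\lambda^1$, compute for $t\in[T]$, with $i=i_t$,
$$I_t=\{j\in J_i:\mu_t\,c(\lambda^t)_j<c^i_j\},\qquad\gamma^t_\ell=\sum_{j\in I_t}\frac{w_{ij}}{W_i}\frac{c^\ell_j}{c^i_j},\qquad\lambda^{t+1}_\ell\propto\lambda^t_\ell\Big(1+\frac\eta3\gamma^t_\ell\Big).$$
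Step 1 ensures that $0\le\gamma^t_\ell\le3$.

Round the entries of $(1-\eta)\lambda^t$ up to multiples of $\eta/N$, and increase one entry until they sum to $1$. Call the result $\tilde\lambda^t$. The list consists of the vectors $c(\tilde\lambda^t)$ for all $t\in[T]$ and all sequences. It has at most $T(NK/\eta)^T$ members.

**Lemma 4.** *If $\alpha\ge\alpha_K$, then in every execution of Step 3 some candidate $q$ has $\Gamma(q)\ge\eta W/(2K)$.*

*Proof.* Let $\{a^1,\dots,a^K\}\subseteq\operatorname{conv}(\mathcal U)$ have guarantee at most $\alpha$. Rounding coefficients up, we obtain $\mu_{ik}\in\mathcal M$ with $c^i\le\sum_k\mu_{ik}a^k$ and $\sum_k\mu_{ik}\le(1+\eta)\alpha$. In particular, $\sum_k\min\{1,\mu_{ik}a^k_j/c^i_j\}\ge1$ for $j\in J_i$. With $\pi_0=(1-2\eta)/\alpha$, this gives $\sum_kG_i(a^k,\mu_{ik},\pi_0)\ge\eta W_i$. So there is a $k$ with
$$\sum_{i\text{ active}}G_i(a^k,\mu_{ik},\pi_0)\ge\eta W/K. \tag{3}$$

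Write $a^k=c(\lambda^*)$. From now on, $i$ ranges over the active indices with $\mu_{ik}>0$. Define
$$f_i(\lambda)=\sum_{j\in J_i}\frac{w_{ij}}{W_i}\min\Big\{\frac1{\mu_{ik}},\frac{c(\lambda)_j}{c^i_j}\Big\},\qquad A=\sum_i\mu_{ik}W_i,\qquad F=\sum_i\frac{\mu_{ik}W_i}Af_i.$$
Then $\sum_iG_i(c(\lambda),\mu_{ik},\pi)=A(F(\lambda)-\pi)$. Thus (3) reads $A(F(\lambda^*)-\pi_0)\ge\eta W/K$, and so $F(\lambda^*)\ge\pi_0$.

Draw $i_1,\dots,i_T$ independently with probabilities $\mu_{ik}W_i/A$, and set $\mu_t=\mu_{i_tk}$. For every $\ell$, the usual multiplicative weights estimate gives
$$\exp\Big(\frac{\eta(1-\eta)}3\sum_t\gamma^t_\ell\Big)\le\sum_{\ell'}\prod_t\Big(1+\frac\eta3\gamma^t_{\ell'}\Big)\le N\exp\Big(\frac\eta3\sum_t(\gamma^t)^\top\lambda^t\Big).$$
By the definition of $I_t$, there is $b_t\ge0$ such that $f_{i_t}(\lambda)\le b_t+(\gamma^t)^\top\lambda$ for all $\lambda$, with equality at $\lambda^t$. Taking logarithms above and averaging over $\ell$ with weights $\lambda^*_\ell$, we find
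$$\sum_tf_{i_t}(\lambda^t)\ge(1-\eta)\sum_tf_{i_t}(\lambda^*)-\frac{3\ln N}\eta .$$

The vector $\lambda^t$ is independent of $i_t$, so $\mathbb Ef_{i_t}(\lambda^t)=\mathbb EF(\lambda^t)$. Moreover, $3\ln N/(\eta T)\le\eta\pi_0\le\eta F(\lambda^*)$. Hence some sequence and some $t$ satisfy $F(\lambda^t)\ge(1-2\eta)F(\lambda^*)$.

Since $\tilde\lambda^t\ge(1-\eta)\lambda^t$, we get $F(\tilde\lambda^t)\ge(1-3\eta)F(\lambda^*)$. Finally, $\pi_1\le(1-3\eta)\pi_0$, and therefore
$$\Gamma(c(\tilde\lambda^t))\ge A\big(F(\tilde\lambda^t)-\pi_1\big)\ge(1-3\eta)\frac{\eta W}K\ge\frac{\eta W}{2K}.\qquad∎$$

*Proof of Theorem 2.* Let $\eta=1/\lceil20/\varepsilon\rceil$. Initially $W\le nN$, and $W\ge1$ as long as an index is active. If $\alpha\ge\alpha_K$, each execution of Step 3 multiplies $W$ by at most $1-\eta^2/(2K)$. The algorithm then stops with
$$|\mathcal C|\le1+2\eta^{-2}K\ln(nN). \tag{4}$$
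Try $\alpha=1,1+\eta,(1+\eta)^2,\dots$ in turn, and abort any run that exceeds (4). The first completed run has $\alpha\le(1+\eta)\alpha_K$. By Lemma 3, its guarantee is at most $\frac{1+\eta}{1-7\eta}\alpha_K\le(1+\varepsilon)\alpha_K$.

The running time follows from the size of the candidate list. Because the candidates are rounded, all numbers have length polynomial in the input length and $1/\varepsilon$. ∎

Taking $\varepsilon=1$ and merging gives a result without additional scenarios.

**Corollary 5.** *A set of at most $K$ scenarios with guarantee $O(\alpha_K\log(nN))$ can be found in time $N^{O(\alpha_K\log N)}$ times a polynomial in the input length.*

## 3 Clustering in Polynomial Time

The candidate list is the only expensive part of the algorithm. If the set we compete with is a subset of $\mathcal U$, then $\mathcal U$ itself can serve as the list. We now bound what is lost by restricting attention to subsets.

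**Theorem 6.** *Let $\alpha\ge\alpha_K$ and let $L\ge1$ be an integer. There is a subset $\mathcal S\subseteq\mathcal U$ with*
$$|\mathcal S|\le K\big\lceil32\alpha K^{1/L}\ln(2nK)\big\rceil\qquad\text{and}\qquad\alpha(\mathcal S)\le5(4\alpha)^L.$$

The idea is to sample from each aggregated scenario. Sampling fails on a coordinate only if the value there comes from rare, much larger entries. These entries belong to scenarios that are themselves dominated, so the argument can be repeated on them. After $L$ repetitions, the entries have grown by a factor of $K$.

*Proof.* Let $a^k=\sum_\ell\lambda_{k\ell}c^\ell$ and $c^i\le\alpha\sum_k\mu_{ik}a^k$, where $(\lambda_{k\ell})$ and $(\mu_{ik})$ are row-stochastic. Put $\rho=K^{1/L}$, $R=2\alpha\rho$ and $s=\lceil16R\ln(2nK)\rceil$. For each $k$, draw $s$ scenarios independently with probabilities $\lambda_{k\ell}$, and let $\tilde a^k$ be their average. Let $\mathcal S$ consist of all drawn scenarios.

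Suppose that $a^k_j>0$ and that entries $c^\ell_j\le Ra^k_j$ contribute at least half of $a^k_j$. Chernoff's bound, applied to these entries, gives
$$\Pr[\tilde a^k_j<a^k_j/4]\le e^{-s/(16R)}\le\frac1{2nK}.$$
By a union bound, we can fix a sample such that, for all $k$ and $j$,
$$a^k_j\le4\tilde a^k_j+2\sum_{\ell:\,c^\ell_j>Ra^k_j}\lambda_{k\ell}c^\ell_j .$$

In the inequality $c^i_j\le\alpha\sum_k\mu_{ik}a^k_j$, the terms with $a^k_j<c^i_j/(2\alpha)$ contribute at most $c^i_j/2$. All other terms have $Ra^k_j\ge\rho c^i_j$. With $P_{i\ell}=\sum_k\mu_{ik}\lambda_{k\ell}$, we obtain
$$c^i_j\le8\alpha\sum_k\mu_{ik}\tilde a^k_j+4\alpha\sum_{\ell:\,c^\ell_j>\rho c^i_j}P_{i\ell}c^\ell_j. \tag{5}$$

Define $d^{i,0}=0$ and
$$d^{i,t+1}=8\alpha\sum_k\mu_{ik}\tilde a^k+4\alpha\sum_\ell P_{i\ell}d^{\ell,t}.$$
Then $c^i_j\le d^{i,t}_j$ whenever $c^i_j>\bar c_j\rho^{-t}$. This is vacuous for $t=0$, and (5) gives the induction step. So $d^{i,L}$ dominates all entries $c^i_j>\bar c_j/K$.

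For the other entries, apply (5) to a scenario that attains $\bar c_j$. The last sum is then empty, so $\bar c_j\le8\alpha\sum_k\tilde a^k_j$. Altogether,
$$c^i\le d^{i,L}+\frac{8\alpha}K\sum_k\tilde a^k .$$
The right-hand side is a non-negative combination of $\mathcal S$ with total weight $2\sum_{t=1}^L(4\alpha)^t+8\alpha\le5(4\alpha)^L$. ∎

**Theorem 7.** *Given $\mathcal U$, $K$ and $L$, a deterministic algorithm finds a subset $\mathcal C\subseteq\mathcal U$ with*
$$|\mathcal C|=O\big(\alpha_KK^{1+1/L}\log^2(nN)\big)\qquad\text{and}\qquad\alpha(\mathcal C)\le8(8\alpha_K)^L,$$
*in time polynomial in $L$ and the input length.*

*Proof.* Try $a=1,2,4,\dots$ in turn. Let $K_a$ be an integer between the size bound of Theorem 6 for $\alpha=a$ and twice that bound. Run the algorithm of Section 2 with $K_a$ in place of $K$, the guess $5(4a)^L$, $\eta=1/20$, and the candidate list $\mathcal U$. Abort the run if it exceeds (4).

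If $a\ge\alpha_K$, Theorem 6 allows us to take the vectors $a^k$ in (3) from $\mathcal U$. As $\pi_1\le\pi_0$, inequality (3) then gives the conclusion of Lemma 4 directly, and the run is completed. Hence the first completed run has $a\le2\alpha_K$. The bounds follow from (4) and Lemma 3. ∎

Choosing $L=\max\{1,\lceil\sqrt{\log K/\log(8\alpha_K)}\,\rceil\}$ and merging yields the following. The algorithm can try all $L\le1+\log K$ and keep the best result.

**Corollary 8.** *In polynomial time, one can find at most $K$ scenarios with guarantee*
$$O\Big(\alpha_K^2\cdot4^{\sqrt{\log K\,\log(8\alpha_K)}}\cdot\log^2(nN)\Big).$$

For bounded $\alpha_K$ and $n$ polynomial in $N$, this is $N^{o(1)}$ for every $K$.

## 4 Limits of Approximation

We now ask whether the time and size bounds above can be improved. The main lower bound applies even to instances that admit an almost lossless reduction.

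**Theorem 9.** *Fix a rational $\alpha>1$ and any $\beta>\alpha$. A 3SAT formula with $m$ clauses can be transformed, deterministically and in time $2^{\sqrt m\,(\log m)^{O(1)}}$, into an instance $(\mathcal U,K)$ with the following properties.*

1. *If the formula is satisfiable, then $\alpha_K\le\alpha$.*
2. *Otherwise, every $\mathcal C\subseteq\operatorname{conv}(\mathcal U)$ with $|\mathcal C|\le K\cdot N^{1/(\log\log N)^2}$ has $\alpha(\mathcal C)>\beta$.*

The Almost-Exponential Time Hypothesis (Manurangsi, 2026, Hypothesis 3 and Lemma 4) states that there is no $\gamma>0$ for which 3SAT with $m$ clauses can be solved in time $O(2^{m^{1-\gamma}})$. It is weaker than the Exponential Time Hypothesis, whose refutation is reported in the same paper.

On the instances of Theorem 9, time $\operatorname{poly}(n)\,N^{(\log N)^{1-\varepsilon}}$ amounts to $2^{m^{1-\varepsilon/2+o(1)}}$. Since guarantees can be checked by linear programming, we obtain the following.

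**Corollary 10.** *Assume the Almost-Exponential Time Hypothesis, and fix $\beta>\alpha>1$ and $\varepsilon\in(0,1)$. No algorithm with running time $\operatorname{poly}(n)\,N^{(\log N)^{1-\varepsilon}}$ finds, on all instances with $\alpha_K\le\alpha$, at most $K\cdot N^{1/(\log\log N)^2}$ scenarios with guarantee at most $\beta$.*

Thus the exponent $\log N$ in Theorem 2 is optimal up to a factor $(\log N)^{o(1)}$. Likewise, the factor $K^{1/L}$ in Theorem 7 cannot be replaced by a polylogarithmic one, whatever constant guarantee we accept. The logarithmic factor in the size bound of Theorem 2 is also necessary.

**Theorem 11.** *Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm finds, on all instances with $\alpha_K\le2$, a set of $K\cdot o(\log(nN))$ scenarios with guarantee at most $2.2$.*

Finally, we let $K$ be fixed and $\alpha_K$ be arbitrary. Recall that one linear program gives a single scenario with guarantee $\alpha_1\le K\alpha_K$. No constant number of scenarios improves on this ratio in polynomial time, unless P = NP.

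**Theorem 12.** *Fix integers $K'\ge K\ge2$ and $\varepsilon\in(0,1)$. Given $\mathcal U$ and $\alpha$, it is NP-hard to distinguish $\alpha_K\le\alpha$ from $\alpha_{K'}>(K-\varepsilon)\alpha$.*

## 5 Conclusions

Scenario reduction is most useful when a few scenarios can give a small guarantee. For such uncertainty sets, a nearly optimal guarantee can be reached in time $N^{O(\log N)}$ with a logarithmic factor more scenarios, in any dimension. Under the stated assumptions, neither bound can be substantially improved. In polynomial time, a constant guarantee can be reached with $K^{1+\delta}$ scenarios, up to logarithmic factors, for every $\delta>0$ but not for $\delta=0$. This contrasts with stochastic scenario reduction, where a constant factor is attainable with exactly $K$ scenarios.

Several questions remain. With exactly $K$ scenarios and polynomial time, there is a gap between Corollaries 8 and 10. We do not know how the exponent in Theorem 2 must depend on $\alpha_K$. Lastly, we have not tested the algorithms. The enumeration in Theorem 2 is of theoretical interest, but the method of Theorem 7 needs no optimization solver and would be worth comparing with K-means.

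## Appendix A: Complexity Proofs

### A.1 Proof of Theorem 9

We first build a gadget that makes a single domination step hard to find. We then stack gadgets, so that the losses of the steps multiply. The gadget follows the birthday repetition method of Aaronson et al. (2014). Its analysis uses a sampling argument in the style of Babai et al. (1986) and a classification of variables similar to that of Manurangsi (2026). Randomizing a witness to obtain a cover is an idea of Feige and Kilian (1998). Stacking hard covering instances is familiar from asymmetric $k$-center (Chuzhoy et al., 2005).

A non-negative matrix is *$(\xi,\delta)$-negligible* if we can set at most a $\xi$ fraction of its entries to zero so that every row then has average at most $\delta$.

A *gadget* consists of a set $\mathcal T$ of *targets* and a set $\mathcal B$ of $M$ *blocks*. Each block $B$ has its own non-empty set $O_B$ of *options*, and each option $f$ comes with a set $F_f\subseteq\mathcal T$. Let $O$ be the disjoint union of the sets $O_B$. A *selection* picks one option per block.

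- The gadget is *$k$-coverable* if there are $k$ selections such that every target lies in all sets $F_f$ of at least one of them.
- It is *$(\xi,\delta)$-sparse* if, for all $\lambda\in\mathbb R^O_+$ of total weight at most $1$, the $\mathcal T\times\mathcal B$ matrix with entries $M\sum_{f\in O_B:\,T\in F_f}\lambda_f$ is $(\xi,\delta)$-negligible.

We use the PCP theorem of Dinur (2007); see also Manurangsi (2026, Theorem 6). There are constants $\gamma\in(0,1)$ and $d$ such that any 3SAT formula can be transformed in polynomial time into a 3SAT formula $\varphi$ that is larger by a polylogarithmic factor, and in which each variable occurs in at least one and at most $d$ clauses. If the original formula is satisfiable, so is $\varphi$. Otherwise, every assignment violates at least a $\gamma$ fraction of the clauses of $\varphi$.

From now on, $m$ is the number of variables of $\varphi$. We may assume that it is large compared with all constants.

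**Lemma 13.** *There are constants $\kappa\in(0,1)$ and $A$, depending only on $\gamma$ and $d$, with the following property. Fix $\delta\in(0,1)$ and an integer $b\ge1/\delta$, and let $\ell=b\lceil\sqrt m\rceil$ and $k=m^22^\ell$. In time $m^{O(\ell)}$, one can construct a gadget with at least $m^\ell$ targets and at most $2^{A\ell}$ options per block. It is $k$-coverable if $\varphi$ is satisfiable, and $(2^{-\kappa\ell/2}/k,\delta)$-sparse otherwise.*

*Proof.* Put $\gamma_1=\gamma/(6d)$ and $\gamma_2=\gamma/(14d)$. Choose $\kappa\in(0,1)$ with $(1-\gamma_1/2)/(1-\kappa)\le4^{-\kappa}$, and let $s=\lceil45/(\kappa\gamma_2)\rceil\ell$.

Write each variable as the exclusive or of two bits, its *shares*. A *token* specifies a variable, one of its shares, and a value for that share. There are $4m$ tokens.

A target is an $\ell$-tuple of tokens on distinct variables, so $(4(m-\ell))^\ell\le|\mathcal T|\le(4m)^\ell$. A block is an $s$-tuple of clauses. An option $f$ assigns values to the shares of all variables in the block, so there are at most $2^{6s}$ options per block, and we take $A=6s/\ell$. If $f$ satisfies all clauses of the block, then $F_f$ consists of the targets that have no token contradicted by $f$. Otherwise $F_f=\emptyset$.

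If $\varphi$ is satisfiable, split a satisfying assignment into shares uniformly at random. This defines a selection. All tokens of a given target are true with probability $2^{-\ell}$. Among $k$ independent splittings, some target is missed with probability at most $|\mathcal T|e^{-m^2}<1$. So the gadget is $k$-coverable.

Now let $\varphi$ be unsatisfiable. Call a set $Y$ of tokens *large* if $|Y|\ge(2-\gamma_1)m$. A clause is *bad for $Y$* if every assignment to its shares either violates it or contradicts a token of $Y$.

*Step 1: for large $Y$, at least a $\gamma_2$ fraction of the clauses is bad.* Let there be $m'\ge m/3$ clauses, of which $z$ are bad. A variable is *conflicting* if $Y$ contains both values of one of its shares. It is *deficient* if $Y$ contains at most one of its tokens. For every other variable, $Y$ determines exactly one value of each share.

Every clause with a conflicting variable is bad, so there are $c\le3z$ conflicting variables. If $u$ variables are deficient, then $|Y|\le2m+2c-u$, and so $u\le6z+\gamma_1m$. Extend the determined values to a full assignment. Each violated clause is bad or contains a deficient variable. Hence
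$$\gamma m'\le z+du\le7dz+\gamma m'/2,$$
which gives $z\ge\gamma_2m'$.

*Step 2: few blocks serve a dense set of targets.* Let $\rho=2^{-(1+\kappa)\ell}$, and let $\mathcal S\subseteq\mathcal T$ with $|\mathcal S|\ge\rho|\mathcal T|$. Call a block *rich* if it has an option $f$ with $|F_f\cap\mathcal S|\ge\delta|\mathcal S|/2$. We show that at most $2^{-3\ell}M$ blocks are rich.

Let $r=\lceil40m/(\kappa\delta\ell)\rceil\le41\ell/\kappa$, and draw $T_1,\dots,T_r$ independently and uniformly from $\mathcal S$. For $I\subseteq[r]$, let $Y_I$ be the set of tokens that occur in the targets $T_t$ with $t\in I$. If $Y$ is not large, one draw has all its tokens in $Y$ with probability at most
$$\frac1\rho\Big(\frac{(2-\gamma_1)m}{4(m-\ell)}\Big)^\ell\le2^{-\kappa\ell},$$
where we used $\ell\le\kappa m$. By a union bound over $Y$ and $I$, all sets $Y_I$ with $|I|\ge\delta r/4$ are large, except with probability at most $2^{4m+r-\kappa\ell\delta r/4}\le1/4$.

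Fix a rich block and its option $f$. The number of draws in $F_f$ is binomial with mean at least $\delta r/2\ge20$. By Chebyshev's inequality, it is below $\delta r/4$ with probability at most $1/5$. So, with probability at least $1/2$, there is a large set $Y_I$ for which the block contains no bad clause.

On the other hand, for any outcome of the draws, Step 1 shows that at most a fraction $2^re^{-\gamma_2s}$ of all blocks has this property. Taking expectations, the fraction of rich blocks is at most $2^{r+1}e^{-\gamma_2s}\le2^{-3\ell}$.

*Step 3: sparsity.* Given $\lambda$, set to zero the columns of all blocks whose options have total weight above $1/(\rho M)$. There are at most $\rho M$ of them. The average of row $T$ is now the total weight of the remaining options $f$ with $T\in F_f$. Let $\mathcal S$ be the set of rows whose average exceeds $\delta$.

If $|\mathcal S|\ge\rho|\mathcal T|$, then by Step 2 the mean of these averages over $\mathcal S$ is at most $\delta/2+2^{-3\ell}/\rho\le\delta$, a contradiction. So we may set the rows in $\mathcal S$ to zero as well. The fraction of entries affected is at most $2\rho\le2^{-\kappa\ell/2}/k$. ∎

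A *system of depth $H$ with budget $K$* consists of finite sets $V_0,\dots,V_{H+1}$ of non-negative matrices with rows $\mathcal R$ and columns $\mathcal P$. All their row averages are at most $1$. The set $V_{H+1}$ consists of the indicator matrices $e_a$ of the rows $a\in\mathcal R$.

- The system is *coverable* if there are sets $\mathcal C_t\subseteq\operatorname{conv}(V_t)$ for $t=0,\dots,H$, with $\mathcal C_0=V_0$ and total size at most $K$, such that every member of $V_{t+1}$ is dominated by a member of $\mathcal C_t$.
- It is *$(\xi,\sigma)$-sparse* if every matrix in $\operatorname{conv}(V_1\cup\dots\cup V_{H+1})$ is $(\xi,\sigma)$-negligible.

**Lemma 14.** *Let a system of depth $H$ with budget $K$, a gadget with at most $Q$ options per block, and an integer $k$ be given. In time polynomial in their sizes and in $K$ and $k$, one can construct a system of depth $H+1$ with a budget $K^+$ such that the following holds.*

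1. *If the given system is coverable and the gadget is $k$-coverable, then the new system is coverable.*
2. *Let $1/\delta\in\mathbb N$. If the given system is $(\theta/K,\sigma)$-sparse, the gadget is $(\theta'/k,\delta)$-sparse, and $|\mathcal T|\ge k/\theta'$, then the new system is $(\theta^+/K^+,\sigma+2\delta)$-sparse, where $\theta^+=6(Q\theta+\theta')/\delta^2$.*

*Proof.* Replacing every block by the same number of copies preserves the properties of the gadget; for sparsity, add up the weights of the copies of each option. Replacing every row by the same number of copies preserves the properties of the system, because the indicator of one copy is dominated by the indicator of all copies. Taking $|\mathcal R|k$ copies of each block and $|O|K$ copies of each row, we may assume that $|O|K=|\mathcal R|k$.

Choose a prime $p$ between $\max\{|O|,|\mathcal R|\}$ and twice this number, and identify $O$ and $\mathcal R$ with subsets of $\mathbb Z_p$. Set
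$$K^+=2p|O|K=2p|\mathcal R|k.$$
A *point* is a pair $(f,y)\in O\times\mathbb Z_p$. A *line* is a pair $(a,b)\in\mathcal R\times\mathbb Z_p$, and it contains the points $(f,af+b)$. Two distinct lines share at most one point.

The new rows are the triples $(a,b,T)$ of a line and a target. The new columns are the pairs $(B,j)\in\mathcal B\times\mathcal P$. For an old matrix $v$ and a point $(f,y)$, define the *lift* $v^{f,y}$ by
$$v^{f,y}\big((a,b,T),(B,j)\big)=\begin{cases}M\,v(a,j)&\text{if }f\in O_B,\ T\in F_f\text{ and }af+b=y,\\0&\text{otherwise.}\end{cases}$$
The average of row $(a,b,T)$ is either zero or the average of row $a$ of $v$. For $t\le H+1$, let $V_t^+$ consist of all lifts of members of $V_t$. Let $V^+_{H+2}$ consist of the new row indicators.

*Part 1.* Lifting is linear and monotone. For $t\le H$, we can therefore take all lifts of $\mathcal C_t$. These are at most $p|O|K$ matrices in total. For each line $(a,b)$ and each of the $k$ selections $(f_B)_{B\in\mathcal B}$, we also take
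$$\frac1M\sum_{B\in\mathcal B}e_a^{\,f_B,\;af_B+b}\in\operatorname{conv}(V^+_{H+1}).$$
This matrix equals $1$ throughout row $(a,b,T)$ if $T$ lies in all sets of the selection. So these $p|\mathcal R|k$ matrices dominate all new row indicators.

*Part 2.* A matrix in $\operatorname{conv}(V_1^+\cup\dots\cup V^+_{H+2})$ can be written as
$$\sum_{(f,y)}\lambda_{f,y}\,(v_{f,y})^{f,y}+w.$$
Here $v_{f,y}\in\operatorname{conv}(V_1\cup\dots\cup V_{H+1})$, the matrix $w$ is a non-negative combination of new row indicators, and all weights sum to $1$. Call a point *heavy* if $\lambda_{f,y}>\delta^2/2$, and *light* otherwise. We treat the three contributions in turn.

*Heavy points.* There are at most $2/\delta^2$ of them. For a heavy point $(f,y)$ with $f\in O_B$, let $Z$ be the set of positions that shows $v_{f,y}$ to be negligible. Set the entries $((a,y-af,T),(B,j))$ to zero for all $(a,j)\in Z$ and all $T$. Their fraction is at most $\theta/(KpM)\le2Q\theta/K^+$. Afterwards, the heavy points together contribute at most $\sigma$ to any row average.

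*Light points.* Call a line *loaded* if its light points have total weight above $\delta$. Fewer than $2/\delta$ lines are loaded. Otherwise, by inclusion and exclusion, $2/\delta$ of them would together carry weight more than
$$\frac2\delta\cdot\delta-\frac12\Big(\frac2\delta\Big)^2\frac{\delta^2}2=1.$$
On a line that is not loaded, the light points contribute at most $\delta$ to each row average.

On a loaded line $(a,b)$, apply the sparsity of the gadget to the weights of the light points of that line. This gives a set $Z\subseteq\mathcal T\times\mathcal B$. Set the entries $((a,b,T),(B,j))$ to zero for all $(T,B)\in Z$ and all $j$. Their fraction is at most $\theta'/(kp|\mathcal R|)=2\theta'/K^+$. As the old row averages are at most $1$, the light points now contribute at most $\delta$ on this line too.

*The matrix $w$.* Set to zero the at most $1/\delta$ rows whose weight exceeds $\delta$. Their fraction is at most $1/(\delta p|\mathcal R||\mathcal T|)\le2\theta'/(\delta K^+)$.

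All row averages are now at most $\sigma+2\delta$. The total fraction set to zero is at most $(4Q\theta/\delta^2+6\theta'/\delta)/K^+\le\theta^+/K^+$. ∎

*Proof of Theorem 9.* Choose constants $H\ge1$ and $\delta$, with $1/\delta\in\mathbb N$, such that
$$\alpha^{H+1}>4\beta\qquad\text{and}\qquad(2H+1)\delta\alpha^{H+1}\le1.$$
Let $D=\lceil4(A+1)/\kappa\rceil$. For $t=0,\dots,H$, put $\ell_t=D^{H-t}\delta^{-1}\lceil\sqrt m\rceil$ and $\theta_t=2^{-\kappa\ell_t/4}$.

Start with the system of depth $0$ and budget $K_0=1$ that has $2^{\ell_0}$ rows and one column, where $V_0$ contains only the all-ones matrix. It is coverable. It is also $(\theta_0,\delta)$-sparse, since at most $1/\delta$ rows can have weight above $\delta$.

For $t=1,\dots,H$, apply Lemma 14 with the gadget of Lemma 13 for $\ell=\ell_t$, and let $K_t$ be the new budget. If $\varphi$ is satisfiable, all these systems are coverable. Otherwise, the system of depth $t$ is $(\theta_t/K_t,(2t+1)\delta)$-sparse. This follows by induction, because
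$$6\delta^{-2}\big(2^{A\ell_t}\theta_{t-1}+2^{-\kappa\ell_t/2}\big)\le6\delta^{-2}\big(2^{-\ell_t}+2^{-\kappa\ell_t/2}\big)\le\theta_t .$$

Regard the matrices of the final system as vectors, and set
$$\mathcal U=\bigcup_{t=0}^{H+1}\alpha^tV_t,\qquad K=K_H.$$
As $H$ is constant, the construction takes time $2^{O(\sqrt m\log m)}$.

If $\varphi$ is satisfiable, then $\bigcup_{t\le H}\alpha^t\mathcal C_t$ has at most $K$ members and guarantee at most $\alpha$.

Otherwise, let $\mathcal C\subseteq\operatorname{conv}(\mathcal U)$ with $|\mathcal C|\le K/(2\theta_H)$. Each member of $\mathcal C$ is dominated by some $v+\alpha^{H+1}w$, where $v\in\operatorname{conv}(V_0)$ and $w$ is $(\theta_H/K,(2H+1)\delta)$-negligible. The positions set to zero for all these matrices $w$ make up at most half of all positions. Choose a row in which at least half of the positions remain. Let $x$ equal $1/|\mathcal P|$ on these remaining positions and $0$ elsewhere. Then
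$$h_{\mathcal U}(x)\ge\alpha^{H+1}/2,\qquad h_{\mathcal C}(x)\le1+\alpha^{H+1}(2H+1)\delta\le2 .$$
By (1), $\alpha(\mathcal C)\ge\alpha^{H+1}/4>\beta$.

Finally, $\sqrt m\le\log N=O(\sqrt m\log m)$. Hence $N^{1/(\log\log N)^2}=2^{O(\sqrt m/\log m)}\le1/(2\theta_H)$. ∎

### A.2 Proof of Theorem 11

Kumar et al. (2000) consider set cover on a ground set $E$ where any two sets share at most one element. By a randomized quasi-polynomial reduction, they show that this problem is hard for NP to approximate within $o(\log|E|)$.

Given such an instance, use the coordinates $E\times[D]$ with $D=200|E|$. The scenarios are the constant vector $1/2$, the indicator of $S\times[D]$ for each set $S$, and twice each unit vector. Both $n$ and $N$ are polynomial in $|E|$. A cover with $k$ sets, together with the constant vector, shows that $\alpha_{k+1}\le2$.

Conversely, let $\alpha(\mathcal C)\le2.2$. We construct a cover with at most $|\mathcal C|$ sets, and may assume that $|\mathcal C|\le|E|$. Write each member of $\mathcal C$ as a convex combination of scenarios. It gives weight above $1/200$ to fewer than $200$ unit scenarios. So there is $r\in[D]$ such that no member gives such a weight to a unit scenario in $E\times\{r\}$.

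For each $e\in E$, some member has an entry of at least $10/11$ at $(e,r)$. Let $p_e$ be the weight it gives to the sets containing $e$. Then
$$p_e+\frac{1-p_e}2+\frac1{100}\ge\frac{10}{11},$$
so $p_e>3/4$.

For a fixed member, all elements with $p_e>3/4$ lie in a single set. Indeed, if there are two such elements, the unique set containing both has weight above $1/2$, and it must then contain all the others. This gives the required cover.

Running the assumed algorithm for all $K\le|E|+1$ would thus approximate set cover within $o(\log|E|)$. ∎

### A.3 Proof of Theorem 12

We use the following consequence of Guruswami and Lee (2018, Theorem 1.1). For all integers $Q,K,L\ge2$, there is $\rho>0$ such that it is NP-hard to distinguish the following cases for a $QK$-uniform hypergraph $(V,E)$, where edges are counted with multiplicity.

- There is a coloring with $K$ colors in which every edge contains each color at least $Q-1$ times, and hence at most $Q+K-1$ times.
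- In every coloring with $L$ colors, some color class contains at least a $\rho$ fraction of the edges.

Let $g=K-\varepsilon$. Choose $Q$ large and $\eta$ small, with $1/\eta\in\mathbb N$, such that
$$(1-\eta)QK(1/g-2\eta)>(1+\eta)(Q+K-1). \tag{6}$$
Let $L=(K'/\eta+1)^{K'}$, and choose $s$ with $(1-\rho)^s\le\eta$.

A block is an $s$-tuple of edges, so there are $M=|E|^s$ blocks. An option of block $B$ is a set $F\subseteq V$ that contains all vertices outside the edges of $B$, and at most $Q+K-1$ vertices of each edge of $B$. Each block has a constant number of options.

Put $\alpha=KM$ and $D=K'\alpha/\eta+1$. The coordinates are the triples $(v,r,B)$ with $v\in V$, $r\in[D]$ and $B$ a block. There are two types of scenarios, each of which is zero outside the entries specified.

- For each block $B$ and option $F$, scenario $q^{B,F}$ equals $M$ at $(v,r,B)$ for all $v\in F$ and all $r$.
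- For each $v$ and $r$, scenario $u^{v,r}$ equals $\alpha$ at $(v,r,B)$ for all $B$.

In the first case, each color class extends to an option in every block. Let $a^k$ be the average of the $M$ scenarios obtained from color $k$. It equals $1$ at all coordinates whose vertex has color $k$. So each $u^{v,r}$ is dominated by some $\alpha a^k$, and each $q^{B,F}$ is dominated by $\frac\alpha K\sum_ka^k$. Thus $\alpha_K\le\alpha$.

In the second case, suppose that $\{\hat c^1,\dots,\hat c^{K'}\}$ has guarantee at most $g\alpha$. Write each $\hat c^k$ as a convex combination of scenarios. By the choice of $D$, there is an $r$ such that no $u^{v,r}$ has weight above $\eta/\alpha$ in any of them.

For each $v$, take convex coefficients with $u^{v,r}\le g\alpha\sum_k\mu_{vk}\hat c^k$, and round them up to multiples of $\eta/K'$. Color $v$ by its rounded vector. This uses at most $L$ colors, so some class $V'$ contains a $\rho$ fraction of the edges.

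The rounded vector of $V'$ defines a combination of scenarios with total weight at most $1+\eta$. Its entries at $(v,r,B)$ with $v\in V'$ are at least $1/g$, and scenarios of the second type contribute at most $2\eta$ to each of them. Let $\lambda_B$ be the total weight of the scenarios $q^{B,F}$ of block $B$. If $B$ contains an edge inside $V'$, summing over the vertices of that edge gives
$$QK(1/g-2\eta)\le M(Q+K-1)\lambda_B .$$
This holds for at least $(1-\eta)M$ blocks. Summing over them contradicts (6). Hence $\alpha_{K'}>g\alpha$. ∎
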